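# Memorization and the Price of Choice in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning capacity of an algorithm measures how much its hypothesis reveals about a random training example. Under the Axiom of Choice, every class of finite VC dimension $d$ has an empirical risk minimization (ERM) rule whose capacity vanishes as the sample size $m$ grows. We show that this conclusion fails for constructive rules, and we determine the law that replaces it. First, there is a class with a Borel ERM rule on which every Borel ERM rule has capacity at least $1-O(1/d)$ for all large $m$. If an optimization error $\eta$ is allowed, the optimal worst-case capacity is $\Theta(\min\{1,\,d\log(1/\eta)/(\eta m)\})$. Second, the same law governs efficient rules unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and this condition is necessary. Third, there is a Borel class on which every universally measurable ERM rule has capacity at least $1-O(\log m/d)$. Such rules need exponentially many examples before they stop memorizing, whereas a well-ordering needs only $O(d)$. In particular, the known polynomial bound cannot be proved from dependent choice.

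**Keywords:** statistical learning theory; information theory; learning capacity; memorization; VC dimension; Axiom of Choice

## 1. Introduction

### 1.1. Learning Capacity

Suppose that a learning rule $\mathcal L$ receives a sample $\mathbf s$ of $m$ i.i.d. observations from a distribution $p$ and returns a hypothesis $\mathbf h$. Let $\hat{\mathbf z}$ be a uniformly chosen member of $\mathbf s$. Alabdulmohsin [1] defines the *learning capacity*

$$C(\mathcal L)=\sup_p\ \mathcal J(\hat{\mathbf z};\mathbf h),$$

where $\mathcal J$ is the total variation distance between the joint distribution and the product of the marginals. A small capacity means that an observer who inspects the entire hypothesis cannot tell training examples from fresh ones.

The central result of [1] is that a concept class has a finite VC dimension $d$ exactly when some ERM rule for it has a vanishing capacity. The rule well-orders the class and returns the least empirical risk minimizer. It satisfies

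$$C(\mathcal L)=O\Big(\sqrt{d\log(m/d)/m}\Big). \tag{1}$$

Since this rule need not be measurable, we read (1) as a statement about countably supported distributions. The same rule underlies the bound of $d\log m+2$ on the conditional mutual information (CMI) of ERM [2].

An arbitrary ERM rule can encode its sample in its output. These results suggest that such memorization is an accident of tie-breaking that can always be removed. We ask whether it can be removed by a rule that one could specify or run.

### 1.2. Types of Learning Rules

**Definition 1** (Classes and Rules)**.** *A Borel class consists of standard Borel spaces $\mathcal X$ and $\mathcal H$ and a Borel map $(x,h)\mapsto h(x)\in\{0,1\}$, where distinct hypotheses define distinct functions. Write $\mathcal Z=\mathcal X\times\{0,1\}$. A rule gives, for each $m$, a map $\mathcal Z^m\times[0,1]\to\mathcal H$ whose last argument is a uniform random seed.*

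1. *The rule is* measurable *if these maps are universally measurable.*
2. *It is* Borel *if they are Borel. Such rules are the channels (Markov kernels) from samples to hypotheses.*
3. *It is* efficient *if it is computed by randomized circuits of size polynomial in the bit length of the sample. Here the class must be efficient too: $\mathcal X$ and $\mathcal H$ are polynomial-time decidable sets of strings, and $h(x)$ is computable in polynomial time.*

**Definition 2** (Approximate ERM)**.** *A rule is an $\eta$-ERM if, on every sample, its expected empirical risk exceeds the minimum over $\mathcal H$ by at most $\eta$. An ERM is a $0$-ERM.*

### 1.3. Paper Outline

Every class that we construct has an ERM of the type under consideration. We show that all ERMs of that type memorize.

| Type of rule | Least capacity of an ERM on the worst class |
|---|---|
| Unrestricted [1] | $O(\sqrt{d\log(m/d)/m})$ |
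| Borel (Theorem 2) | at least $1-13/d-o(1)$ as $m\to\infty$ |
| Efficient (Theorem 3) | as for Borel rules, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
| Measurable (Theorem 4) | at least $1-19\log m/d$ |

The equivalence in [1] is then replaced by a tradeoff between optimization and memorization, which is governed by

$$\Psi(d,m,\eta)=\min\Big\{1,\ \frac{d\log(1/\eta)}{\eta\,m}\Big\},\qquad \Psi(d,m,0)=1.$$

Section 4 shows that any deterministic ERM can be converted into an $\eta$-ERM of the same type with capacity $O(\Psi)$. It also develops a general method for lower bounds. Section 5 applies this method to the three types of rules. We close with consequences and open problems.

## 2. Notation

Random variables are in boldface, $[N]=\{1,\dots,N\}$, and $\log$ is the natural logarithm. We write $l(z,h)$ for the misclassification loss, $R(h)$ for the true risk, and $R_s(h)$ for the empirical risk. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants. In all four theorems we assume

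$$d\ge c_0,\qquad m\ge c_0d,\qquad 0\le\eta\le 1/c_0,$$

where $c_0$ is a sufficiently large absolute constant.

A *set system* $\mathcal B$ on $[N]$ is a nonempty family of nonempty subsets of $[N]$. The *density* of a member $B$ is $|B|/N$. A *transversal* is a set that meets every member, and $\tau(\mathcal B)$ is the least size of a transversal. A *blow-up* of $\mathcal B$ replaces every point by the same number of copies. This preserves $|\mathcal B|$, $\tau(\mathcal B)$, the densities, and the VC dimension.

To *add markers* to a family of hypotheses is to add, for each $h$, a new instance at which $h$ equals 1 and all other hypotheses equal 0. Distinct hypotheses then define distinct functions. The VC dimension grows by at most one, because two markers cannot be shattered.

## 3. Related Work

Tie-breaking by a well-ordering is used in [1–3] to bound the information in the full output of an ERM. For proper learners, the logarithm in the CMI bound cannot be removed in general [4]. Hanneke and Wang [5] recently obtained an $O(d)$ bound for an improper learner and for the information in its loss vector. Chernikov [6] showed that the least consistent hypothesis in any well-ordering admits a compression of size $2^{O(d)}$, and proper compression can require exponential size [7]. Lower bounds on compression do not yield ours, since (1) holds for every class.

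Memorization is known to be necessary in certain high-dimensional prediction tasks [8] and in stochastic convex optimization [9,10]. Those results have statistical causes. Ours concern problems in which a rule that does not memorize exists. The closest computational result is that of Bun and Zhandry [11]. Under a cryptographic assumption, they re-identify one training example from the output of any efficient learner. Theorem 3 is restricted to proper rules, but it identifies almost the whole sample and uses a worst-case assumption that is also necessary.

Set-theoretic issues in learning have been studied for well-ordering rules under Martin's Axiom [12], for a problem of infinite VC dimension [13,14], and for positive-only learning [15]. These works concern the existence of an accurate learner. In our examples, accurate learners are easy to find.

We borrow several techniques. The upper bound combines a cover built from a small subsample, as in [16], with the leave-one-out analysis of ERM [17]. The random set systems follow Komlós, Pach and Woeginger [18]. The category argument is an application of Vaught's transform [19], and the advice argument follows Krajíček, Pudlák and Takeuti [20]. The group in Section 5.3 is inspired by Otto's acyclic groups [21]. Its analysis uses the spanning-tree construction of join trees [22].

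## 4. Optimization Error and Capacity

### 4.1. Preliminary Facts

By the definition of total variation, every Borel $f:\mathcal Z\times\mathcal H\to[0,1]$ satisfies

$$\mathcal J(\hat{\mathbf z};\mathbf h)\ \ge\ \mathbb E f(\hat{\mathbf z},\mathbf h)-\mathbb E f(\mathbf z,\mathbf h), \tag{2}$$

where $\mathbf z\sim p$ is independent of $\mathbf h$. We also use two classical estimates.

**Fact 1** ([24,25])**.** *There is an absolute constant $c$ such that the following hold for every Borel class of VC dimension at most $d$, where $d\ge1$.*

1. *For an i.i.d. sample of size $n$, $\ \mathbb E\sup_h|R(h)-R_{\mathbf s}(h)|\le c\sqrt{d/n}$.*
2. *Fix $h^\star\in\mathcal H$ and $0<\epsilon\le1/2$, and draw at least $c(d/\epsilon)\log(1/\epsilon)$ i.i.d. instances. The supremum of $p\{h\ne h^\star\}$ over all $h$ that agree with $h^\star$ on them has expectation at most $\epsilon$.*

Both remain true for sampling without replacement from a finite population. The first follows from Hoeffding's convex comparison [26]. For the second, a sample without replacement can be coupled to contain a sample with replacement of the same length.

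Finally, every Borel class has a deterministic measurable ERM. Indeed, the Jankov–von Neumann theorem [23, Theorem 18.1] selects a hypothesis for each realizable labeling of the sample in a universally measurable way.

### 4.2. An Upper Bound

We begin with a leave-one-out estimate.

**Lemma 1.** *Let $\mathbf z_1,\dots,\mathbf z_n$ be i.i.d., where $n\ge2$, and let $0\le k\le n/2$. Consider a finite or countable list of hypotheses from a Borel class of VC dimension at most $d$. Suppose that the list depends measurably on $\mathbf z_1,\dots,\mathbf z_k$ only. Let $\mathbf g$ be its first member of least empirical risk on all $n$ observations. Then $\mathcal J(\mathbf z_i;\mathbf g)=O(\sqrt{d/n})$ for every $i>k$.*

**Proof.** Let $\mathbf g'$ be the member selected when $\mathbf z_i$ is omitted. Comparing the two minimizations gives $l(\mathbf z_i,\mathbf g')\ge l(\mathbf z_i,\mathbf g)$. If equality holds, both hypotheses solve both minimizations, so they coincide. Hence

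$$\Pr\{\mathbf g\ne\mathbf g'\}=\mathbb E R(\mathbf g')-\mathbb E\,l(\mathbf z_i,\mathbf g).$$

By symmetry, the last expectation equals the expected empirical risk of $\mathbf g$ on the final $n-k$ observations. By Fact 1, it is at least $\mathbb ER(\mathbf g)-O(\sqrt{d/n})$. Fact 1 and the optimality of $\mathbf g'$ also give $\mathbb ER(\mathbf g')\le\mathbb ER(\mathbf g)+O(\sqrt{d/n})$. Since $\mathbf g'$ is independent of $\mathbf z_i$, we have $\mathcal J(\mathbf z_i;\mathbf g)\le2\Pr\{\mathbf g\ne\mathbf g'\}$. □

**Theorem 1.** *Suppose that a Borel class of VC dimension at most $d$ has a deterministic measurable ERM $\mathcal L_0$. Then it has a measurable $\eta$-ERM $\mathcal L$ with $C(\mathcal L)=O(\Psi(d,m,\eta))$. If $\mathcal L_0$ is Borel, so is $\mathcal L$. If $\mathcal L_0$ is efficient and $d$ is fixed, then $\mathcal L$ is efficient.*

**Proof.** If $\eta=0$, take $\mathcal L=\mathcal L_0$. Otherwise, for a large absolute constant $c_1$, put

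$$k=\lceil c_1(d/\eta)\log(1/\eta)\rceil,\qquad n=\min\{m,\lceil c_1d/\eta^2\rceil\}.$$

If $2k>m$, then $\Psi=\Omega(1)$ and $\mathcal L_0$ again suffices. In the remaining case $2k\le n$, and $\mathcal L$ proceeds as follows.

1. Permute the sample at random.
2. For each realizable labeling of the first $k$ instances, in lexicographic order, list the hypothesis that $\mathcal L_0$ returns on it.
3. Return the first listed hypothesis of least empirical risk on the first $n$ observations.

Fix a sample $s$ with minimizer $h^\star$, and apply Fact 1 with $s$ as the population. The list contains a hypothesis that agrees with $h^\star$ on the first $k$ instances. Its expected risk on $s$ is at most $R_s(h^\star)+\eta/4$. The third step loses at most another $\eta/4$ in expectation, and nothing if $n=m$. So $\mathcal L$ is an $\eta$-ERM, even if the permutation is only within total variation $\eta/2$ of uniform.

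Number the observations in their permuted order. Those beyond position $n$ are independent of $\mathbf h$. Convexity of total variation and Lemma 1 give

$$\mathcal J(\hat{\mathbf z};\mathbf h)\le\frac1m\sum_{i=1}^m\mathcal J(\mathbf z_i;\mathbf h)\le\frac{k+O(\sqrt{dn})}{m}=O(\Psi).$$

The realizable labelings can be generated one coordinate at a time by calls to $\mathcal L_0$. By Sauer's lemma, there are at most $(k+1)^d$ at each stage. This proves the claims about the type of $\mathcal L$. □

### 4.3. Traps

All of our lower bounds confront the rule with the same choice: either misclassify a whole member of a set system, or expose a transversal made of training examples.

**Definition 3** (Trap)**.** *A set system $\mathcal B$ on $[N]$* traps *a rule at sample size $m$ if, for every $\delta>0$, there are distinct instances $x_1,\dots,x_N$ and a Borel map $\Lambda:\mathcal H\to2^{[N]}$ with the following properties.*

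1. *Some hypothesis equals 0 on every $x_j$.*
2. *If $\Lambda(h)$ is not a transversal, then some $B\in\mathcal B$ has $h(x_j)=1$ for all $j\in B$.*
3. *Draw $m$ independent uniform observations from $\{(x_j,0):j\in[N]\}$, and let $\mathbf I$ be the set of their indices. Then $\Lambda(\mathbf h)\subseteq\mathbf I$ with probability at least $1-\delta$.*

**Example 1.** *For the system of $N$ singletons, $\tau=N$, while a random sample needs about $N\log N$ points to be a transversal. So this system forces an ERM to expose only a fraction of about $1/\log m$ of its sample.*

To expose almost the whole sample, we need systems in which random transversals are nearly as small as optimal ones.

**Lemma 2.** *For all integers $t\ge3$ and all $n$ above an absolute constant, there is a set system $\mathcal B_{n,t}$ with at most $n^t$ members such that:*

1. *$\tau(\mathcal B_{n,t})\ge n\,(1-3/(t+1))$;*
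2. *$n$ independent uniform points form a transversal with probability at least $1-4/n$;*
3. *if $n$ exceeds a threshold depending only on $t$, the VC dimension is at most $4t+3$ and every member has density at least $(\log n)/n$.*

**Proof.** The proof is in Appendix A. □

For $n$ above the threshold for $t=5$ and an integer $b\ge1$, take $2b$ disjoint copies of $\mathcal B_{n,5}$. Let $\mathcal S_{n,b}$ consist of the unions obtained by choosing $b$ copies and one member from each. Its members have density at least $(\log n)/(2n)$, and

$$\tau(\mathcal S_{n,b})\ge bn/2,\qquad \mathrm{VC}(\mathcal S_{n,b})\le48b,\qquad|\mathcal S_{n,b}|\le(n^5+1)^{2b}\le n^{11b}. \tag{3}$$

The first bound holds because a transversal must be a transversal in at least $b+1$ copies. The second holds because the traces on each copy lie in $\mathcal B_{n,5}\cup\{\emptyset\}$, whose VC dimension is at most 24.

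**Proposition 1.** *Suppose that every blow-up of $\mathcal B$ with at least $m+2$ points traps $\mathcal L$ at sample size $m$.*

1. *If $\mathcal B=\mathcal B_{m,t}$ and $\mathcal L$ is an ERM, then $C(\mathcal L)\ge1-4/m-3/(t+1)$.*
2. *If $\mathcal B=\mathcal S_{n,b}$, $m\ge200bn$, and $\mathcal L$ is an $\eta$-ERM with $\eta\le(\log n)/(16n)$, then $C(\mathcal L)\ge bn/(4m)$.*

*Both bounds hold with the supremum in $C(\mathcal L)$ restricted to realizable distributions of finite support.*

**Proof.** Take a blow-up on $[N]$, and apply (2) with

$$f((x_j,0),h)=\mathbb I\{j\in\Lambda(h)\text{ and }|\Lambda(h)|\le m\}.$$

Its mean on a fresh observation is at most $m/N$. Its mean on the sample is at least $\tau(\mathcal B)/m$ whenever $\Lambda(\mathbf h)$ is a transversal contained in $\mathbf I$. Writing $q$ for the probability that $\Lambda(\mathbf h)$ is a transversal, we get

$$C(\mathcal L)\ge(q-\delta)\,\frac{\tau(\mathcal B)}m-\frac mN. \tag{4}$$

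In the first case, $\mathbf h$ almost surely makes no training error. If $\mathbf I$ is a transversal, then so is $\Lambda(\mathbf h)$, by the second property of a trap. Hence $q\ge1-4/m$.

In the second case, the Chernoff bound shows that every member has empirical frequency at least $(\log n)/(4n)$, except with probability

$$n^{11b}\exp\Big(-\frac{m\log n}{16n}\Big)\le\frac14.$$

By Markov's inequality, $R_{\mathbf s}(\mathbf h)<(\log n)/(4n)$ with probability at least $3/4$. When both events occur, $\Lambda(\mathbf h)$ is a transversal. Hence $q\ge1/2$.

In each case, let $\delta\to0$ and $N\to\infty$ in (4). □

## 5. Rules That Must Memorize

### 5.1. Borel Rules

We first turn a search problem into a concept class. A search problem is a relation between *puzzles* $u$ and their *keys* $w$. A puzzle may have no key.

A *lock* is a tuple $v=(\mathcal B,u_1,\dots,u_N)$, where $N$ is arbitrary, $\mathcal B$ is a set system on $[N]$ of VC dimension at most $d-3$, and the $u_j$ are puzzles. The *ordinary instances* are the triples $(v,j,w)$ in which $w$ is a key for $u_j$. A hypothesis consists of a lock $v$, an integer tag, and one of the following.

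- **A member $B\in\mathcal B$.** The value of the hypothesis at $(v,j,w)$ is then $\mathbb I\{j\in B\}$.
- **A transversal $T$ of $\mathcal B$, with a key for $u_j$ for every $j\in T$.** The value at $(v,j,w)$ is then 0 for all $j$. We call this hypothesis *keyed*.

A hypothesis equals 1 on the ordinary instances of all other locks. Finally, we add markers.

**Lemma 3.** *This class has VC dimension at most $d$. If the search relation is Borel, the class is Borel and has a deterministic Borel ERM. If the relation is polynomial-time decidable and $d$ is fixed, the class is efficient and has a deterministic polynomial-time ERM.*

**Proof.** No hypothesis vanishes on ordinary instances of two different locks. Within one lock, the traces come from $\mathcal B\cup\{\emptyset,[N]\}$, whose VC dimension is at most $d-1$. Markers add at most one.

Given a sample, list every hypothesis whose marker occurs in it. Choose a tag that none of these hypotheses uses, and add the following hypotheses with that tag:

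- one hypothesis for a lock that does not occur in the sample;
- for each lock that occurs, the hypotheses given by all $B\in\mathcal B$;
- for each lock whose ordinary instances in the sample have indices forming a transversal, a keyed hypothesis built from their keys.

If these indices do not form a transversal, some $B\in\mathcal B$ misses them all, and its hypothesis has the same trace as a keyed one. So the list realizes every trace of the class on the sample, and its first best member is an ERM.

All of these operations are Borel. They take polynomial time when set systems are written as incidence matrices. For fixed $d$, the VC condition on a lock can be checked by exhaustive search. □

Fix a lock $v$ and keys $w_1,\dots,w_N$ for its puzzles. Put $x_j=(v,j,w_j)$. Let $\Lambda(h)=T$ if $h$ is keyed with lock $v$ and transversal $T$, and let $\Lambda(h)=\emptyset$ otherwise. The first two properties of a trap then hold. The third can fail only if the rule produces a key for an index that it has not seen.

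For Borel rules we use graph isomorphism. Let $\mathbb G$ be the Polish space of graphs on $\mathbb N$. For a permutation $\sigma$ of $\mathbb N$, let $G^\sigma$ join $i$ and $j$ when $G$ joins $\sigma(i)$ and $\sigma(j)$. A puzzle is a pair $(G,G')$, and a key is a permutation $\sigma$ with $G'=G^\sigma$.

**Lemma 4.** *Let $Y$ be a standard Borel space, and let $A_1,\dots,A_N\subseteq Y\times\mathbb G$ be Borel. There are non-isomorphic graphs $G_0,G_1$ with the following property. For every $j$ and $y$, if the section $(A_j)_y$ contains no copy of $G_1$, then $G_0^\sigma\notin(A_j)_y$ for comeager many $\sigma$.*

**Proof.** The proof is in Appendix B. □

**Theorem 2.** *For every $d$, there is a Borel class of VC dimension at most $d$ that has a deterministic Borel ERM and on which:*

1. *every Borel ERM satisfies $\ \liminf_{m\to\infty}C(\mathcal L)\ge1-13/d$;*
2. *every Borel $\eta$-ERM satisfies $\ C(\mathcal L)=\Omega(\Psi(d,m,\eta))$.*

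*Hence, over classes that have a deterministic Borel ERM, the optimal worst-case capacity of a Borel $\eta$-ERM is $\Theta(\Psi(d,m,\eta))$.*

**Proof.** Use the class of Lemma 3 for graph isomorphism. We claim that every set system $\mathcal B$ on $[N]$ with $N\ge2$ and VC dimension at most $d-3$ traps every Borel rule $\mathcal L$, even with $\delta=0$.

Given $j\in[N]$, a tuple $y=(G,(\sigma_i)_{i\ne j})$, and a graph $G'$, form the lock $v$ with $u_j=(G,G')$ and $u_i=(G,G^{\sigma_i})$ for $i\ne j$. Run $\mathcal L$ on $m$ uniform draws from

$$\{((v,i,\sigma_i),0):i\ne j\}.$$

Put $(y,G')$ in $A_j$ if, with positive probability, the output is keyed with lock $v$ and its transversal contains $j$. This set is Borel [23, Theorem 17.25]. Membership in it implies that $u_j$ has a key, so $G'$ is isomorphic to $G$.

Take $G_0,G_1$ from Lemma 4. If the first coordinate of $y$ is $G_0$, then $(A_j)_y$ contains no copy of $G_1$. It therefore omits $G_0^\sigma$ for comeager many $\sigma$. By the Kuratowski–Ulam theorem [23, Theorem 8.41], comeager many tuples $(\sigma_1,\dots,\sigma_N)$ satisfy

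$$\big((G_0,(\sigma_i)_{i\ne j}),\ G_0^{\sigma_j}\big)\notin A_j\quad\text{for all }j.$$

Fix such a tuple, and use the puzzles $(G_0,G_0^{\sigma_j})$ with keys $\sigma_j$. Conditionally on $j\notin\mathbf I$, we have $j\notin\Lambda(\mathbf h)$ almost surely. This proves the claim.

For the first assertion, apply Proposition 1 to $\mathcal B_{m,t}$ with $t=\lfloor(d-6)/4\rfloor$. For large $m$, its VC dimension is at most $d-3$. Moreover, $3/(t+1)\le12/(d-5)\le13/d$.

For the second, let $b=\lfloor(d-3)/48\rfloor$. Let $n$ be the largest integer with $n\le m/(200b)$ and $n/\log n\le1/(16\eta)$. It exceeds the required threshold because $c_0$ is large. By (3) and Proposition 1,

$$C(\mathcal L)\ge\frac{bn}{4m}=\Omega\Big(\frac dm\min\Big\{\frac md,\frac{\log(1/\eta)}\eta\Big\}\Big).$$

Theorem 1 gives the matching upper bound. □

### 5.2. Efficient Rules

It is observed in [1] that hypotheses stored on a computer can be enumerated, which supplies a well-ordering. The next theorem shows that, in general, no efficient procedure can substitute for searching that enumeration.

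**Theorem 3.** *For every fixed $d$, there is an efficient class of VC dimension at most $d$ with a deterministic polynomial-time ERM such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, both lower bounds of Theorem 2 hold for efficient rules. Moreover, the following are equivalent.*

1. *Every efficient class of finite VC dimension that has a deterministic polynomial-time ERM has an efficient ERM with $C(\mathcal L)\to0$.*
2. $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Proof.** In Lemma 3, take Boolean formulas as puzzles and satisfying assignments as keys. Suppose that a set system on $[N]$ of VC dimension at most $d-3$ fails to trap an efficient rule at sample size $m$. Then there is a $\delta>0$ such that

$$\Pr\{\Lambda(\mathbf h)\not\subseteq\mathbf I\}>\delta$$

for every choice of satisfiable puzzles and their keys. We treat $N$, $m$ and $\delta$ as constants.

Let $F$ be any nonempty set of satisfiable formulas of length $n$, with one key fixed for each. Draw the $N$ puzzles independently and uniformly from $F$. For some $j$, the event $j\in\Lambda(\mathbf h)\setminus\mathbf I$ has probability at least $\delta/N$.

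By averaging, we can fix the sampled indices, the seed, and all puzzles other than $u_j$ without lowering this probability. The fixed indices omit $j$, so the sample can be built without a key for $u_j$. We obtain a circuit of size polynomial in $n$ that finds satisfying assignments for a fraction $\delta/N$ of $F$.

Start with all satisfiable formulas of length $n$, remove those that are solved, and repeat. None remain after $O(Nn/\delta)$ rounds. Running all the circuits and checking their answers decides satisfiability, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

If this inclusion is false, every such set system traps every efficient rule, and the lower bounds follow as in Theorem 2. In particular, statement 1 implies statement 2.

Conversely, suppose that $\mathrm{NP}\subseteq\mathrm{P/poly}$. Order the hypotheses by length and then lexicographically. The given ERM reveals the minimum empirical risk and bounds the length of the first minimizer. Prefix search with an NP oracle finds that minimizer, so polynomial-size circuits do too. By Lemma 1 with $k=0$, this rule has a vanishing capacity. □

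### 5.3. Measurable Rules

Locks are useless against measurable rules, because the Jankov–von Neumann theorem solves every Borel search problem. We need a different obstruction. We build a space in which every finite configuration looks like a tree, but in which there is no measurable way to orient these trees.

**Lemma 5.** *For every $N$, there is a compact metrizable group $K$ with closed subgroups $K_1,\dots,K_N$ of trivial intersection that has the two properties below. Write $K_T=\bigcap_{i\in T}K_i$ and $K_\emptyset=K$. Call $\{i:\alpha K_i=\beta K_i\}$ the* label *of a pair $\alpha,\beta\in K$.*

1. *Every finite $E\subseteq K$ is contained in a finite tree with vertices in $K$ such that, for all $\alpha,\beta\in E$, the label of every edge on the path from $\alpha$ to $\beta$ contains the label of $(\alpha,\beta)$.*
2. *If $|I|\le N-2$ and $T_1,\dots,T_\ell\supsetneq I$, then $K_{T_1}\cdots K_{T_\ell}$ has Haar measure zero in $K_I$.*

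**Proof.** The proof is in Appendix C. □

Fix a set system $\mathcal B$ on $[N]$. Call the members of $\mathcal B\cup\{\emptyset\}$ *states*, and order them with $\emptyset$ last. For $T\subseteq[N]$, let $\pi_T(B)$ be the first state that agrees with $B$ on $T$. Then

$$\pi_T\pi_{T'}=\pi_{T'}\pi_T=\pi_T\qquad\text{whenever }T\subseteq T'. \tag{5}$$

Indeed, $\pi_{T'}$ does not change a state on $T$. Also, a state that is first among those with its trace on $T$ is first among those with its trace on $T'$. Since $\emptyset$ is last, we further have

$$\pi_T(B)=\emptyset\ \Longrightarrow\ T\text{ is a transversal}. \tag{6}$$

A nonempty word $(T_1,\dots,T_\ell)$ of subsets of $[N]$ is *feasible* for $\theta,\omega\in K$ if $\theta^{-1}\omega\in K_{T_1}\cdots K_{T_\ell}$. Equivalently, there is a *witness* $\theta=\alpha_0,\dots,\alpha_\ell=\omega$ in which the label of $(\alpha_{r-1},\alpha_r)$ contains $T_r$ for each $r$. The word $(\emptyset)$ is always feasible.

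The *cost* of a word is $(n_0,\dots,n_N)$, where $n_i$ counts its letters of size $i$. Order the words lexicographically by cost, breaking the finitely many ties at each cost in a fixed way. This is a well-order of a countable set. For the least feasible word, define

$$P(\theta,\omega)=\pi_{T_\ell}\cdots\pi_{T_1}(\emptyset),\qquad\Lambda(\theta,\omega)=T_\ell.$$

Feasibility of a given word is a closed condition, so both maps are Borel. When $\theta=\omega$, the least word is $([N])$ and $P(\omega,\omega)=\emptyset$.

**Lemma 6.** *Let $E$ contain a witness for the least word of $(\theta,\omega)$, and take the tree of Lemma 5. Start at $\theta$ in state $\emptyset$, follow the path to $\omega$, and apply $\pi_T$ at each edge with label $T$. The final state is $P(\theta,\omega)$.*

**Proof.** Assume that $\theta\ne\omega$. Consecutive letters of the least word are incomparable under inclusion, since otherwise the larger one could be deleted. In particular, no letter is $[N]$. Also $\alpha_{r-1}\ne\alpha_r$, since otherwise $T_r$ could be replaced by $[N]$.

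All labels on the tree path $W_r$ from $\alpha_{r-1}$ to $\alpha_r$ contain $T_r$. Some edge $e_r$ of $W_r$ has label exactly $T_r$, since otherwise these labels could replace $T_r$ at a lower cost. By incomparability, $e_r$ lies on neither $W_{r-1}$ nor $W_{r+1}$.

At each junction $\alpha_r$, cancel the segment shared by $W_r$ and $W_{r+1}$. Every $e_r$ survives. The remaining walk never backtracks, so it is the tree path from $\theta$ to $\omega$. By (5), the surviving part of $W_r$ acts as $\pi_{T_r}$. □

Our instances are the *cells* $(i,\omega K_i)$, which form a compact metrizable space. For $\theta\in K$, define

$$h_\theta(i,\omega K_i)=\mathbb I\{i\in P(\theta,\omega)\}.$$

**Lemma 7.** *This formula gives a well-defined Borel function of $\theta$ and the cell. The family $\{h_\theta\}$ has VC dimension at most $8+4\log_2|\mathcal B|$.*

**Proof.** Suppose that $\omega K_i=\omega'K_i$. Take a tree containing witnesses from $\theta$ to both points. After the paths from $\theta$ to $\omega$ and $\omega'$ separate, they use only edges of the path between $\omega$ and $\omega'$. The labels of these edges contain $i$, so they preserve the $i$th coordinate of the state. By Lemma 6, the function is well defined. Its two level sets are continuous images of Borel sets, so they are Borel by Suslin's theorem.

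Suppose that $r\ge4$ cells are shattered. Choose a point in each cell and $2^r$ hypotheses that shatter them, and take one tree containing all the relevant witnesses. In the subtree spanned by the chosen points, call a vertex *special* if it is a chosen point or has degree at least three. There are at most $2r$ special vertices, and they divide the subtree into at most $2r$ segments.

Consider the vertex at which the paths from $\theta$ enter this subtree. If it is special, the trace of $h_\theta$ is determined by that vertex and the state there. Otherwise, the trace is determined by the segment entered and the states reached at its two ends. There are at most $2|\mathcal B|$ states, so

$$2^r\le16\,r\,|\mathcal B|^2.$$

Since $r\le2^{r/2}$, the bound follows. □

The next lemma says that the last letter of the least word can contain only indices that were used in choosing $\theta$.

**Lemma 8.** *Fix $\theta\in K$, a set $I$ with $|I|\le N-2$, and a left coset of $K_I$. Then $\Lambda(\theta,\omega)\subseteq I$ for almost every $\omega$ in this coset.*

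**Proof.** Let $\omega\ne\omega'$ be two exceptions, and take a tree containing witnesses from $\theta$ to both. All labels on the path from $\omega$ to $\omega'$ contain $I$. Suppose that one of its edges $e$ has label exactly $I$. This edge separates $\theta$ from one of the two points, say $\omega$.

In the notation of Lemma 6, $e$ then lies on some $W_r$, so $T_r\subseteq I$. For every $i\in T_r$, the point $\alpha_{r-1}$, the endpoints of $e$, and $\omega$ lie in the same coset of $K_i$. Hence $(T_1,\dots,T_r)$ is feasible for $(\theta,\omega)$. Minimality forces $r=\ell$. This gives $\Lambda(\theta,\omega)\subseteq I$, a contradiction.

So every label on the path strictly contains $I$. With $\omega$ fixed, all other exceptions therefore lie in countably many translates of the null sets in Lemma 5. □

**Theorem 4.** *For every $d$, there is a Borel class of VC dimension at most $d$ on which:*

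1. *every measurable ERM satisfies $\ C(\mathcal L)\ge1-19\log m/d$;*
2. *every measurable $\eta$-ERM satisfies*

$$C(\mathcal L)=\Omega\Big(\min\Big\{1,\ \frac d{\eta m},\ \frac{e^{d/66}}m\Big\}\Big).$$

*Both bounds hold already for realizable distributions of finite support.*

**Proof.** Take the disjoint union of the families above over the countably many set systems with $\log|\mathcal B|\le d/6$. Let each hypothesis equal 1 on the cells of all other systems, and add markers. A shattered set of cells belongs to a single system, where we have added only the constant function 1. By Lemma 7, the VC dimension is at most $10+4d/(6\log2)\le d$.

We claim that each of these systems with $N\ge m+2$ traps every measurable rule, with $\delta=0$. For $\omega\in K$, put $x_j=(j,\omega K_j)$ and $\Lambda(h_\theta)=\Lambda(\theta,\omega)$. Put $\Lambda(h)=\emptyset$ for hypotheses of other systems. The first property of a trap holds by taking $h_\omega$. The second follows from (6).

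For the third, draw $\boldsymbol\omega$ from Haar measure on $K$. Fix the sequence of sampled indices, and let $I$ be its set of values. Let $\mathbf g$ be an independent Haar element of $K_I$. Replacing $\boldsymbol\omega$ by $\boldsymbol\omega\mathbf g$ preserves its distribution. It also leaves the sample unchanged, and hence the output.

Condition on $\boldsymbol\omega$ and the seed. If the output is $h_\theta$, then $\theta$ is now fixed, and Lemma 8 gives $\Lambda(\theta,\boldsymbol\omega\mathbf g)\subseteq I$ almost surely. Since the rule is measurable, Fubini's theorem applies, and $\Lambda(\mathbf h)\subseteq I$ almost surely. There are finitely many index sequences, so a single $\omega$ works for all of them and for almost every seed. This proves the claim.

For the first assertion, put $t=\lfloor d/(6\log m)\rfloor$. If $t<3$, the bound is vacuous. Otherwise, Proposition 1 applied to $\mathcal B_{m,t}$ gives

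$$C(\mathcal L)\ge1-\frac4m-\frac{18\log m}d\ge1-\frac{19\log m}d.$$

For the second, let $n$ be the largest integer with $n\le e^{d/66}$ and

$$\frac n{\log n}\le\min\Big\{\frac m{4d},\frac1{16\eta}\Big\}.$$

Put $b=\lfloor d/(66\log n)\rfloor\ge1$. Then $\log|\mathcal S_{n,b}|\le d/6$ and $m\ge200bn$. Proposition 1 gives $C(\mathcal L)\ge bn/(4m)=\Omega(dn/(m\log n))$, which is the stated bound. □

**Example 2.** *Take $m=d^2$ and consider distributions of finite support. On the class of Theorem 4, the well-ordering rule has capacity $O(\sqrt{\log d/d})$. Every measurable ERM, randomized or not, has capacity at least $1-38\log d/d$. To reach capacity $1/2$, it needs $m\ge e^{d/38}$.*

### 5.4. Consequences

**Corollary 1.** *If an inaccessible cardinal is consistent with ZFC, then ZF with dependent choice does not prove that every Borel class has an ERM satisfying (1), even for finitely supported distributions.*

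**Proof.** The proof of Theorem 4 uses only dependent choice. In Solovay's model [28], dependent choice holds and every subset of a standard Borel space is universally measurable. Example 2 then applies to all ERMs. □

**Corollary 2.** *On the class of Theorem 2, every Borel ERM has worst-case CMI $\Omega(m)$. The same holds for efficient ERMs on the class of Theorem 3 unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, and for measurable ERMs on the class of Theorem 4 when $m\le e^{d/38}$.*

**Proof.** By [2], the expected generalization gap of any $[0,1]$-valued loss is at most $\sqrt{2\,\mathrm{CMI}/m}$. Hence the worst-case CMI is at least $m\,C(\mathcal L)^2/2$. □

**Remark 1.** *The expected excess risk of an $\eta$-ERM is at most $\eta+C(\mathcal L)$. By Theorem 2, the best worst-case value of this bound over Borel rules is $\Theta(\sqrt{d\log(m/d)/m})$. So the rate in (1), including its logarithm, is the correct one for such rules. In the worst case, it can be reached only by stopping short of the empirical minimum.*

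## 6. Concluding Remarks

A finite VC dimension guarantees that every ERM generalizes. With a well-ordering, it also guarantees that some ERM reveals little about its sample. We have shown that the second guarantee depends on the power given to the rule. It fails for channels, it holds for efficient rules exactly when $\mathrm{NP}\subseteq\mathrm{P/poly}$, and for measurable rules it can require exponentially many examples. In each lower bound, the hypothesis identifies actual members of the training set.

For Borel rules, and conditionally for efficient ones, the tradeoff is determined up to absolute constants. In the worst case, optimizing to accuracy $\eta$ exposes on the order of $\min\{m,(d/\eta)\log(1/\eta)\}$ examples.

These are worst-case results about constructed classes and about rules whose output lies in the class. They do not apply to improper learners.

## 7. Further Research Directions

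### 7.1. The Logarithmic Gap

For measurable rules and $m\le e^{d/66}$, Theorems 1 and 4 differ by a factor of at most $O(\log(1/\eta))$. We have not closed this gap. It arises because Lemma 7 depends on $\log|\mathcal B|$ rather than on the VC dimension of $\mathcal B$.

### 7.2. The Limiting Capacity

Theorem 2 gives a limiting capacity of $1-O(1/d)$. Can every Borel ERM be converted into one whose capacity stays below $1-\Omega(1/d)$, or can a class of fixed VC dimension force the capacity to approach one?

### 7.3. Natural Classes

Is there a class used in practice whose efficient ERMs must memorize? By Lemma 1, such a class cannot admit efficient tie-breaking by any fixed enumeration.

## Appendix A. Proof of Lemma 2

Choose $n^t$ independent random subsets of $[n^3]$. Each contains each point independently with probability $\rho$, where $(1-\rho)^n=n^{-(t+1)}$.

Put $\kappa=n(t-2)/(t+1)$. A fixed set of size $\lfloor\kappa\rfloor$ misses a given member with probability at least $n^{-(t-2)}$. It is therefore a transversal with probability at most $e^{-n^2}$. There are at most $n^{3n}$ such sets. So the first property fails with probability below $1/4$ for large $n$, uniformly in $t$.

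Next, $n$ independent uniform points contain a repetition with probability at most $1/n$. If they are distinct, they miss some member with probability at most $n^t\,n^{-(t+1)}=1/n$. By Markov's inequality, the second property holds with probability at least $1/2$ over the choice of the family. This property also ensures that no member is empty.

Finally, fix $t$ and let $n$ grow. Then $\rho\sim(t+1)(\log n)/n$, and the Chernoff bound gives the density claim with probability tending to one. Also $\rho\le n^{-1/2}$ eventually.

Put $r=4t+4$. If a set of $r$ points is shattered, at least $2^{r-1}\ge4r$ members contain half of it or more. A given member does so with probability at most $2^rn^{-r/4}$. So the probability that some set of $r$ points is shattered is at most

$$n^{3r}\big(n^t\,2^r\,n^{-r/4}\big)^{4r}=2^{4r^2}n^{-r}\to0.$$

Hence all the required properties hold together with positive probability. □

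## Appendix B. Proof of Lemma 4

Let $a$ and $b$ be finite injective tuples of natural numbers of the same length. For each countable ordinal $\gamma$, define $(G,a)\equiv_\gamma(G',b)$ recursively by two conditions:

- the map $a_i\mapsto b_i$ preserves adjacency and non-adjacency;
- for every $\beta<\gamma$, each finite injective extension of either tuple can be matched by an extension of the other so that $\equiv_\beta$ holds.

These relations become finer as $\gamma$ grows. By induction, each is Borel and holds between isomorphic structures. Isomorphism of countable graphs is not Borel [27]. So for every countable $\gamma$, there are non-isomorphic graphs with $G_0\equiv_\gamma G_1$, where the tuples are empty.

For a Borel set $D\subseteq\mathbb G$, say that $(G,a)$ *forces* $D$ if $G^\sigma\in D$ for comeager many of the permutations $\sigma$ that begin with $a$. Call a Borel set $A\subseteq Y\times\mathbb G$ *ranked* if there is a countable $\gamma$ such that $\equiv_\gamma$-equivalent pairs force exactly the same sections $A_y$. We show that every Borel set is ranked.

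The sets $Y'\times\mathbb G$ are ranked with $\gamma=0$. The sets $Y\times\{G:G\text{ joins }i\text{ and }j\}$ are ranked with $\gamma=1$. Indeed, forcing such a condition means that every extension long enough to include positions $i$ and $j$ has an edge there. These two kinds of sets generate the Borel $\sigma$-algebra.

A pair forces a countable intersection exactly when it forces every term. So ranked sets are closed under countable intersections, by taking the supremum of the ordinals. By the Baire property, a pair forces the complement of $D$ exactly when none of its extensions forces $D$. So ranked sets are closed under complements, by replacing $\gamma$ with $\gamma+1$.

Choose $\gamma$ that works for the complements of all the $A_j$, and take non-isomorphic graphs $G_0\equiv_\gamma G_1$. If $(A_j)_y$ contains no copy of $G_1$, then $G_1$ forces its complement. Hence so does $G_0$. □

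## Appendix C. Proof of Lemma 5

**The group.** Let $F$ be the free group on $a_1,\dots,a_N$. We define normal subgroups $F=F_0\supseteq F_1\supseteq\cdots$ of finite index. Let $\Gamma_n$ be the Cayley multigraph of $F/F_n$, with one edge of color $i$ from $g$ to $ga_i$ for each pair $(g,i)$. Walks may traverse edges in either direction.

Let $F_{n+1}$ consist of the words in $F_n$ whose walk from the identity in $\Gamma_n$ uses every edge an even number of times. It is the kernel of the natural map from $F_n$ onto the mod 2 cycle space of $\Gamma_n$, so it has finite index. It is normal in $F$, because conjugation translates a walk and adds a segment that is traversed twice.

By construction, all walks in $\Gamma_{n+1}$ between two given vertices project to walks in $\Gamma_n$ that use the same edges an odd number of times. If the projected endpoints differ, they are the only vertices of odd degree in this edge set, so the edge set connects them. We have proved the following.

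> $(\ast)$ For any two vertices of $\Gamma_{n+1}$, their projections are joined by a path in $\Gamma_n$ whose edges lie in the projection of every walk between those two vertices.

Let $K$ be the inverse limit of the groups $F/F_n$, which is the free pro-2 group. Let $K_i$ be the closure of the subgroup generated by $\{a_j:j\ne i\}$.

If $g\in K_T$, then for each $i\in T$, the image of $g$ in $\Gamma_{n+1}$ is reached from the identity without using color $i$. By $(\ast)$, its image in $\Gamma_n$ is reached without using any color in $T$. So the image of $K_T$ in $F/F_n$ is the subgroup generated by $\{a_j:j\notin T\}$. In particular, $K_{[N]}$ is trivial.

**The tree.** Let $\mathcal U$ be the finite set of cells $(i,\alpha K_i)$ with $i\in[N]$ and $\alpha\in E$. For $\alpha\in K$, let $\nu(\alpha)$ be the set of cells in $\mathcal U$ that contain $\alpha$. Choose a finite set $V\supseteq E$ on which $\nu$ takes all of its values. For a pair $e=\{\alpha,\beta\}$, put $\nu(e)=\nu(\alpha)\cap\nu(\beta)$. Take a spanning tree on $V$ that maximizes $\sum_e|\nu(e)|$.

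It suffices to show that any cell $x\in\mathcal U$ containing two vertices contains the whole path between them. Suppose not. Among the sets $\nu(e)$ on this path that omit $x$, choose one that is minimal under inclusion, and call it $D$. Let $\alpha$ be the start of the first edge with $\nu(e)=D$, and let $\beta$ be the end of the last such edge.

Both $\alpha$ and $\beta$ lie in every cell of $D$. By minimality, each edge before $\alpha$ or after $\beta$ lies in some cell outside $D$. So we can travel from $\alpha$ back to the start of the path, cross $x$ to its end, and travel back to $\beta$. Every step of this route lies within a cell of $\mathcal U\setminus D$.

By compactness, choose $n$ so large that $\alpha$ and $\beta$ have distinct images in $\Gamma_n$, and that any cells of $\mathcal U$ whose images share a vertex also share a point of $K$. The image of each cell in $\Gamma_{n+1}$ induces a connected subgraph. So the images of $\alpha$ and $\beta$ are joined by a walk inside the image of each cell of $D$. They are also joined by a walk each of whose edges lies in the image of a cell of $\mathcal U\setminus D$.

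By $(\ast)$, there is a path in $\Gamma_n$ between their images, each edge of which lies in the images of all cells of $D$ and of at least one more cell. Replace each interior vertex of this path by a point of $V$ that lies in all the cells of $\mathcal U$ whose images contain that vertex. We get a sequence in $V$ from $\alpha$ to $\beta$ in which consecutive points share more than $|D|$ cells.

Deleting the first tree edge with $\nu(e)=D$ separates $\alpha$ from $\beta$. Some step of the new sequence reconnects the two parts with a larger weight. This contradicts the choice of the tree.

**The null sets.** Let $\gamma_n(q)$ be the order of the subgroup of $F/F_n$ generated by $q\ge1$ of the generators. Its Cayley graph has $\gamma_n(q)$ vertices and $q\gamma_n(q)$ edges. Counting its mod 2 cycles gives

$$\gamma_0(q)=1,\qquad\gamma_{n+1}(q)=\gamma_n(q)\,2^{(q-1)\gamma_n(q)+1}.$$

Put $q=N-|I|\ge2$. The ratio $\gamma_n(q)/\gamma_n(q-1)$ at least doubles at each step. Moreover,

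$$\log_2\gamma_{n+1}(q)\ge(q-1)\gamma_n(q),\qquad\log_2\gamma_{n+1}(q-1)\le(q-1)\gamma_n(q-1).$$

Hence $\gamma_n(q-1)^\ell/\gamma_n(q)\to0$ for every fixed $\ell$. For every $n$, this ratio bounds the Haar measure of $K_{T_1}\cdots K_{T_\ell}$ in $K_I$. □
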